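\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dkl}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title[A convexity theorem for weighted optimal transport]{A convexity theorem for weighted optimal transport to a Gaussian: entropy polytopes and variable orderings}
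\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We transport a measure $\mu$ of finite relative entropy towards the standard Gaussian, with a weighted quadratic cost and a Kullback-Leibler penalty in place of the target constraint. Knothe-Rosenblatt (KR) maps are known to arise at extreme values of the weights. We study all values at once. The relative entropy removed by the optimal map splits into one share per coordinate. We prove that, as the weights vary, the vector of shares ranges over exactly the relative interior of a convex polytope, the polymatroid of conditional relative entropies of $\mu$. Under the hard constraint it ranges over the relative interior of the top face, whose vertices come from the KR maps. When the density of $\mu$ is locally bounded below, we characterize the weights that lead to a given KR map. If moreover the noise entropies do not decrease along a causal graph for $\mu$, a multiplicative update of the weights, run on population quantities, converges to the causal KR map from every starting point. Finally, for an absolutely continuous source with finite second moment and an absolutely continuous sub-Gaussian target, we prove that the soft-constrained Benamou-Brenier velocity fields converge in measure to the KR velocity field, however the two parameters tend to their limits. This answers a question of Baptista, Hoffmann, Nguyen and Zhang.
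\end{abstract}
\maketitle

\section{Introduction}

There are two standard ways to select a map that pushes a probability measure $\mu$ on $\R^d$ to another measure $\nu$. The Brenier map minimizes a quadratic cost. The Knothe-Rosenblatt (KR) map is built one coordinate at a time, and so depends on an ordering of the variables. The weighted cost $\sum_i a_i(x_i-y_i)^2$ links the two: Carlier, Galichon and Santambrogio \cite{CGS} proved that the optimal maps for $a_i=\eps^{i-1}$ converge to the KR map as $\eps\to0$. Baptista, Hoffmann, Nguyen and Zhang \cite{BHNZ} extended this limit to the soft-constrained problem
\begin{equation}\label{eq:monge}
T^w=\argmin_T\Big\{\lambda\,\dkl(T_\sharp\mu\|\nu)+\int\sum_{i=1}^d a_i(x_i-T_i(x))^2\,d\mu\Big\},\qquad w=(\lambda,a),
\end{equation}
in which $\lambda=\infty$ gives back the hard constraint.

They also proposed to treat the weights as unknowns, and to adapt them in order to discover a good ordering. This calls for an understanding of the whole family $(T^w)$, of which the limit theorems describe only the corners. What lies between the $d!$ orderings? And what quantity, computed from one optimal map, says how the weights should move?

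We answer these questions when $\nu$ is the standard Gaussian and $\mu$ is any measure of finite relative entropy. This is the setting of normalizing flows with a transport penalty \cite{OFLR}. By the change of variables formula, the relative entropy removed by $T=T^w$ is the sum of the $d$ numbers
\begin{equation}\label{eq:profile}
r^w_i=\int\Big[(\log\nabla T)_{ii}+\frac{x_i^2-T_i^2}{2}\Big]d\mu ,
\end{equation}
where $\log$ is the matrix logarithm. We call $r^w$ the \emph{entropy profile} of the map. For $X\sim\mu$ and $S\subset[d]=\{1,\dots,d\}$, let $F(S)$ be the conditional relative entropy of $X_S$ given the other coordinates, and put
\begin{equation}\label{eq:polytope}
\PP=\Big\{r\in\R_+^d:\sum_{i\in S}r_i\le F(S)\text{ for all }S\Big\},\qquad
\BB=\Big\{r\in\PP:\sum_{i=1}^dr_i=F([d])\Big\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that
\[
\{r^w:\lambda<\infty\}=\relint\PP,\qquad\{r^w:\lambda=\infty\}=\relint\BB .
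\]
The vertices of $\BB$ are the profiles of the KR maps. Thus, although each $T^w$ solves a different Monge-Amp\`ere equation, the set of profiles is convex and is determined by $2^d-1$ entropies. No smoothness, positivity or log-concavity of $\mu$ is needed. The commutative diagram of limits in \cite{BHNZ} is one corner of this polytope; see Figure~\ref{fig:pentagon}.

\begin{figure}[ht]
\begin{tikzpicture}[scale=1.05]
\filldraw[fill=gray!12] (0,0)--(4,0)--(4,1.6)--(2.2,3.4)--(0,3.4)--cycle;
\draw[->] (0,0)--(4.7,0) node[right]{$r_1$};
\draw[->] (0,0)--(0,4) node[left]{$r_2$};
\draw[very thick] (4,1.6)--(2.2,3.4);
\fill (0,0) circle(1.6pt) node[below left]{$\mathrm{id}$};
\fill (2.2,3.4) circle(1.6pt) node[above right]{KR, order $(1,2)$};
\fill (4,1.6) circle(1.6pt) node[right]{KR, order $(2,1)$};
\fill (1.5,2) circle(1.6pt) node[below]{$T_{\eps,\lambda}$};
\fill (3,2.6) circle(1.6pt) node[above right]{$T_{\eps,\infty}$};
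\fill (1,3.4) circle(1.6pt) node[above]{$T_{0,\lambda}$};
\draw[->,dashed] (1.5,2)--(2.9,2.56);
\draw[->,dashed] (1.5,2)--(1.04,3.29);
\end{tikzpicture}
\caption{The polytope $\PP$ for $d=2$, with maps placed schematically at their profiles. The thick edge is $\BB$. The arrows are the limits $\eps\to0$ and $\lambda\to\infty$.}
\label{fig:pentagon}
\end{figure}

The profile also controls the map. Theorem~\ref{thm:certificate} bounds the squared $L^2(\mu)$ distance from $T^w$ to any KR map by an affine function of $r^w$ that vanishes at the corresponding vertex. For densities that are locally bounded below, Theorem~\ref{thm:vertex} determines exactly which sequences of weights lead to a given KR map, in terms of its dependence graph. Theorem~\ref{thm:learn} then carries out the proposal of \cite{BHNZ}. We repeatedly multiply $a_i$ by $e^{-\eta\ell_i}$, where $\ell_i$ is the share of coordinate $i$ in the negative log-likelihood, while $\lambda\to\infty$. Suppose that the density is locally bounded below and that the noise entropies do not decrease along the arrows of a causal graph for $\mu$, as in a nonlinear additive model with i.i.d.\ noise. Then the maps converge to the causal KR map, for all initial weights and every step size $\eta$. This is a statement about population quantities, and we give no rate.

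The proof of Theorem~\ref{thm:main} requires a convergence result for Jacobians that holds without regularity. The same result settles the problem left open in \cite{BHNZ}, of whether the limits $\eps\to0$ and $\lambda\to\infty$ commute in the dynamic formulation. Theorem~\ref{thm:dynamic} shows that they do, in an $L^2$ sense, for an absolutely continuous source with finite second moment and an absolutely continuous sub-Gaussian target.

The closest results on the transport side are \cite{CGS,BHNZ} and the smoothness of the curve $\eps\mapsto T_{\eps,\infty}$ on the torus \cite{Bon}; see also the survey \cite{BBH}. The polytope itself is classical. It is a polymatroid \cite{Edm,Fuj78}, and up to a reflection $\BB$ is the dominant face of the Slepian-Wolf region \cite{SW}, written with differential entropies. Mohammadi, Uhler, Wang and Yu \cite{MUWY} use it for Gaussian graphical models, and search for a causal ordering by walking along its edges. To our knowledge, it has not been identified with the range of a family of optimal maps. The form of our statement is modelled on the convexity theorems of Kostant and Atiyah \cite{Kos,Ati} and on Barthe's theorem on rescaling vector configurations \cite{Bar}. Our proof uses no symplectic structure and no convex potential in the weights. It rests on entropy estimates for vectors that take some coordinates from $X$ and the others from $T^w(X)$.

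It is known that conditions on noise variances or entropies identify a causal ordering \cite{PB,GA}, and \cite{GA} gives a combinatorial algorithm with finite-sample guarantees for discrete data. What we add is the global convergence of a continuous method that never imposes a triangular structure. Continuous methods for learning graphs and triangular maps appear in \cite{ZARX,BPL}, and global convergence for a bivariate linear model is proved in \cite{DBAR}. Our update is an inexact Frank-Wolfe iteration for the minimum-norm point of a base polytope, an idea we take from submodular optimization \cite{Fuj80,Bach}.

\subsection{Organization}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} proves the convexity theorem and its consequences for orderings. Section~\ref{sec:dynamic} treats velocity fields, and Section~\ref{sec:discussion} lists open questions. The behavior of profiles near the boundary is proved in Appendix~\ref{app:boundary}. Appendices~\ref{app:support} and~\ref{app:dynamic} contain the stability results.

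\section{Background, Notation and Assumptions}\label{sec:background}

\subsection{Weighted Optimal Transport}
Throughout, $X\sim\mu$ and $f$ is the density of $\mu$. For $w=(\lambda,a)\in\mathcal W=(0,\infty]\times(0,\infty)^d$, put $A=\diag(a)$. The Kantorovich form of \eqref{eq:monge} is to minimize
\begin{equation}\label{eq:J}
J_w(Y)=\lambda\,\dkl(\law Y\|\nu)+\sum_i a_i\,\E(X_i-Y_i)^2
\end{equation}
over all couplings $(X,Y)$, with the convention $\infty\cdot0=0$. Under each of our assumptions the minimizer is unique and has the form $Y=T^w(X)$, where $T^w$ is optimal between $\mu$ and $\rho^w=T^w_\sharp\mu$ (Lemma~\ref{lem:stability}). We use the following facts; see \cite{Bre,McC} and \cite[Lemma 5.5.3 and Section 6.2]{AGS}.

\begin{theorem}[Brenier, McCann]\label{thm:brenier}
Let $\mu,\rho$ be absolutely continuous with finite second moments.
\begin{enumerate}
\item The optimal coupling for the weights $a$ is unique. It is induced by $T=A^{-1}\nabla\varphi$ with $\varphi$ convex, and $T^{-1}(y)=\nabla\varphi^*(Ay)$ for $\rho$-a.e.\ $y$. On a set $\Omega$ of full $\mu$-measure, $\varphi$ has a positive definite Alexandrov Hessian.
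\item If $\Psi$ is injective and approximately differentiable with $\det\nabla\Psi\ne0$ on a set of full $\mu$-measure, then $\Psi_\sharp\mu$ has a density $p$, and $p(\Psi)\,|\det\nabla\Psi|=f$ holds $\mu$-a.e.
\end{enumerate}
\end{theorem}

We call $H=A^{1/2}\,\nabla T\,A^{-1/2}=A^{-1/2}\,\nabla^2\varphi\,A^{-1/2}$ the \emph{normalized Jacobian}. It is symmetric and positive definite. Since $A$ is diagonal, $H$ and $\nabla T$ have the same principal minors, and $(\log H)_{ii}=(\log\nabla T)_{ii}$.

\subsection{Triangular Maps and Assumptions}
Let $\sigma$ be an ordering of $[d]$. The KR map $T^\sigma$ between two absolutely continuous measures is defined recursively. Its component $T^\sigma_j$ depends on $x_j$ and on the coordinates that precede it. As a function of $x_j$, it is the monotone rearrangement between the corresponding conditional laws. The map is a.e.\ invertible, and $f=g(T^\sigma)\prod_j\partial_jT^\sigma_j$ holds $\mu$-a.e., where $g$ is the target density \cite{BKM}. Unless stated otherwise, the target is $\nu$.

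\begin{assumption}\label{as:main}
$\nu=\mathcal N(0,I_d)$ and $\dkl(\mu\|\nu)<\infty$.
\end{assumption}

\begin{assumption}\label{as:positive}
Assumption~\ref{as:main} holds, and on every ball $f$ is bounded below by a positive constant.
\end{assumption}

Under Assumption~\ref{as:positive}, each ordering defines a directed acyclic graph $G_\sigma$. It has an arrow $i\to j$ if $i$ precedes $j$ and the conditional density of $X_j$ given its predecessors depends on $x_i$. Equivalently, $i\neq j$ and $\partial_iT_j^\sigma\ne0$ in the sense of distributions. Writing $\pa(j)$ for the parents of $j$, we have $f(x)=\prod_jf(x_j\,|\,x_{\pa(j)})$. A set $S\subset[d]$ is \emph{closed} if no arrow leaves it.

For velocity fields we need only the following consequence of Assumption~\ref{as:main}. It also covers the compactly supported densities considered in \cite{BHNZ}.

\begin{assumption}\label{as:general}
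$\mu$ and $\nu$ are absolutely continuous, $\mu$ has a finite second moment, and $\int e^{\kappa|y|^2}d\nu<\infty$ for some $\kappa>0$.
\end{assumption}

\subsection{Notation}
We write $S^c=[d]\setminus S$, $-i=\{i\}^c$ and $r(S)=\sum_{i\in S}r_i$. The Gaussian density is also denoted by $\nu$. For a random vector $U\in\R^k$ and a random vector $V$, set
\[
\D(U|V)=\dkl\big(\law(U,V)\,\|\,\mathcal N(0,I_k)\otimes\law V\big),
\]
and write $\D(U)$ when there is no conditioning. This quantity vanishes exactly when $U$ is standard Gaussian and independent of $V$. It obeys the chain rule $\D(U,U'|V)=\D(U|V)+\D(U'|U,V)$. It does not increase when $V$ is replaced by a function of $V$, and it is lower semicontinuous under convergence in law of $(U,V)$. Talagrand's inequality \cite{Tal} states that $W_2^2(\law U,\mathcal N(0,I_k))\le2\D(U)$. Differential entropy is denoted by $h$.

\section{The Entropy Polytope via Soft-constraints}\label{sec:main}

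Assumption~\ref{as:main} is in force throughout this section, and $Y=T^w(X)$.

\subsection{Statement of Main Results}

\begin{definition}[Entropy polytope]
Let $F(S)=\D(X_S|X_{S^c})$. The entropy polytope $\PP$ and its base $\BB$ are the sets in \eqref{eq:polytope}.
\end{definition}

The function $F$ is nondecreasing and submodular. By Edmonds' theorem \cite{Edm}, the vertices of $\BB$ are the vectors
\[
r^\sigma_j=\D(X_j\,|\,X_i:\ i\text{ precedes }j\text{ in }\sigma).
\]
These are the values of \eqref{eq:profile} at the maps $T^\sigma$, where $(\log\nabla T^\sigma)_{jj}$ is read as $\log\partial_jT^\sigma_j$.

The profile has a dynamic meaning, which motivates it but is not used in the proofs. If $(\rho_t,v_t)$ is a smooth displacement interpolation generated by $T$, then $\nabla v_t$ integrates to $\log\nabla T$ along trajectories. Hence $r_i=\int_0^1\!\int(\partial_iv_{t,i}-x_iv_{t,i})\,d\rho_t\,dt$, the relative entropy dissipated by the $i$-th component of the velocity.

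\begin{theorem}[Convexity theorem]\label{thm:main}
Under Assumption~\ref{as:main}, the profile $r^w$ is well defined and continuous on $\mathcal W$, and
\[
\{r^w:\lambda<\infty\}=\relint\PP,\qquad\{r^w:\lambda=\infty\}=\relint\BB .
\]
\end{theorem}

Sections~\ref{sec:inside} and~\ref{sec:onto} prove the two inclusions. Section~\ref{sec:vertex} describes the approach to a vertex, and Section~\ref{sec:learn} uses this description to learn an ordering.

\subsection{Profiles lie in the polytope}\label{sec:inside}

\begin{proposition}\label{prop:sandwich}
The matrix $\log H$ is $\mu$-integrable, and for every $S\subset[d]$,
\begin{equation}\label{eq:sandwich}
\D(X_S|Y_{S^c})-\D(Y_S|Y_{S^c})\ \le\ r^w(S)\ \le\ F(S)-\D(Y_S|X_{S^c}).
\end{equation}
Moreover $r^w([d])=\D(X)-\D(Y)$ and $r^w_i\ge(a_i/\lambda)\,\E(X_i-Y_i)^2$. In particular $r^w\in\PP$, and $r^w\in\BB$ if $\lambda=\infty$.
\end{proposition}

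\begin{proof}
Consider the hybrid map $x\mapsto(T_S(x),x_{S^c})$. Suppose that two distinct points $x,x'\in\Omega$ have the same image. Then $\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle=0$, so $\varphi$ is affine on the segment $[x,x']$. This contradicts the positivity of the Hessian. The hybrid map is therefore injective on $\Omega$, and its Jacobian determinant is $\det H_{SS}>0$. By Theorem~\ref{thm:brenier}, $(Y_S,X_{S^c})$ has a density $p_S$, and
\begin{equation}\label{eq:hybrid}
\log\det H_{SS}(X)+\sum_{i\in S}\frac{X_i^2-Y_i^2}2=\log\frac f\nu(X)+\log\frac{\nu}{p_S}(Y_S,X_{S^c}).
\end{equation}
Since $\E[(\nu/p_S)(Y_S,X_{S^c})]\le1$, the right side has an integrable positive part. Taking singletons for $S$, we see that the logarithm of the largest eigenvalue of $H$ has an integrable positive part. Taking $S=[d]$ and using $\D(Y)<\infty$, we see that $\log\det H$ is integrable. So the logarithms of all eigenvalues are integrable. The same then holds for $\log H$ and for every $\log\det H_{SS}$.

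For a unit vector $u$, Jensen's inequality gives $\langle u,(\log H)u\rangle\le\log\langle u,Hu\rangle$. Summing over an orthonormal eigenbasis of $H_{SS}$ gives $\sum_{i\in S}(\log H)_{ii}\le\log\det H_{SS}$, with equality for $S=[d]$. Take expectations in \eqref{eq:hybrid} to get
\[
r^w(S)\le\D(X)-\D(Y_S,X_{S^c}),\qquad r^w([d])=\D(X)-\D(Y).
\]
Applying the inequality to $S^c$ and subtracting, we also get
\[
r^w(S)\ge\D(X_S,Y_{S^c})-\D(Y).
\]
The chain rule turns these bounds into \eqref{eq:sandwich}.

Finally let $S=\{i\}$ in the last display. If $\lambda=\infty$, then $\D(Y)=0$ and the right side is nonnegative. If $\lambda<\infty$, comparing $Y$ with the competitor $(X_i,Y_{-i})$ in \eqref{eq:J} shows that it is at least $(a_i/\lambda)\E(X_i-Y_i)^2$.
\end{proof}

When $\lambda<\infty$ we use the first variation of \cite{JKO}. Let $\xi\in C_c^\infty(\R^d)$ and $Y^t=Y+t\xi(Y)e_i$. For small $t$,
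\[
\D(Y^t)=\D(Y)-\E\log(1+t\partial_i\xi(Y))+\tfrac12\E(|Y^t|^2-|Y|^2).
\]
The derivative of $J_w(Y^t)$ vanishes at $t=0$, so
\begin{equation}\label{eq:ELweak}
2a_i\,\E[(X_i-Y_i)\xi(Y)]=\lambda\,\E[Y_i\xi(Y)-\partial_i\xi(Y)].
\end{equation}
In terms of $u=d\rho^w/d\nu$, this says that in the sense of distributions
\begin{equation}\label{eq:EL}
\lambda\,\partial_iu=2a_i\big((T^{-1})_i(y)-y_i\big)\,u .
\end{equation}

\begin{proposition}\label{prop:strict}
If $\lambda<\infty$, then $r^w\in\relint\PP$. If $\lambda=\infty$, then $r^w\in\relint\BB$.
\end{proposition}

\begin{proof}
We must show that a defining inequality which is an equality at $r^w$ is an equality on the whole polytope.

Suppose that $r^w(S)=F(S)$. By \eqref{eq:sandwich}, $Y_S$ is standard Gaussian and independent of $X_{S^c}$. Let $T'$ solve the problem with source $\law X_{S^c}$ and weights $(\lambda,a_{S^c})$, and put $Y'=(Y_S,T'(X_{S^c}))$. Then $\D(Y')=\D(Y'_{S^c})$, whereas $\D(Y)\ge\D(Y_{S^c})$. The optimality of $T'$ gives $J_w(Y')\le J_w(Y)$, so $Y=Y'$ by uniqueness. In particular, $Y_S$ is independent of $Y_{S^c}$, and $X_{S^c}$ is a function of $Y_{S^c}$.

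If $\lambda<\infty$, it follows that $\partial_iu=0$ for $i\in S$. Then $X_S=Y_S$ by \eqref{eq:EL}, and so $F(S)=0$. Thus $r(S)=F(S)$ on all of $\PP$.

If $\lambda=\infty$, the convex function $\psi(y)=\varphi^*(Ay)$ is finite on $\R^d$, and $\nabla\psi(Y)=AX$. For $j\notin S$, the derivative $\partial_j\psi$ depends only on $y_{S^c}$. Distributional derivatives commute, so $\partial_i\psi$ depends only on $y_S$ for $i\in S$. Hence $X_S$ and $X_{S^c}$ are independent, and $F(S)+F(S^c)=F([d])$. This forces $r(S)=F(S)$ on all of $\BB$.

The inequalities $r_j\ge0$ are redundant for $\BB$, so it remains to consider $\lambda<\infty$ and $r_j^w=0$. Proposition~\ref{prop:sandwich} gives $X_j=Y_j$. By \eqref{eq:EL}, $u$ does not depend on $y_j$, so $Y_j$ is standard Gaussian and independent of $Y_{-j}$. Equation \eqref{eq:EL} for $i\ne j$ now shows that $X_{-j}$ is a function of $Y_{-j}$. Hence $F(\{j\})=0$, and $r_j=0$ on all of $\PP$.
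\end{proof}

\subsection{Profiles fill the polytope}\label{sec:onto}

A gap in the weights pushes the profile to a face of $\PP$. It is essential that this holds whatever the weights do on either side of the gap.

\begin{theorem}[Boundary behavior]\label{thm:boundary}
Let Assumption~\ref{as:main} hold, and let $w^n\in\mathcal W$.
\begin{enumerate}
\item If $S\neq\emptyset$ and $\max_{i\in S}a^n_i\big/\min\{\lambda^n,\min_{j\notin S}a^n_j\}\to0$, then $r^{w^n}(S)\to F(S)$.
\item If $a^n_j/\lambda^n\to\infty$, then $r_j^{w^n}\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:boundary}. Its main step shows that $X_{S^c}$ is nearly a function of $Y_{S^c}$, so that the lower bound in \eqref{eq:sandwich} approaches $F(S)$.

For $s\ge0$, let $\omega(s)$ be the supremum of the following quantities: $F(S)-r^w(S)$, over all $w,S$ for which the ratio in (1) is at most $e^{-s}$; and $r^w_j$, over all $w,j$ with $a_j/\lambda\ge e^s$. Then $\omega$ is bounded and tends to $\omega(\infty):=0$. Consequently
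\[
\bar\omega(R):=\sup_{0\le s\le R}s\,\omega(s)=o(R)\qquad(R\to\infty).
\]
It follows that the profile nearly solves a linear program.

\begin{corollary}\label{cor:LP}
Let $\theta\in\R^d$.
\begin{enumerate}
\item If $\lambda=1$ and $a_i=e^{-\theta_i}$, then $\langle\theta,b-r^w\rangle\le d\,\bar\omega(|\theta|)$ for all $b\in\PP$.
\item If $\lambda\in[1,\infty]$ and $a_i=\exp(\min_j\theta_j-\theta_i)$, then $\langle\theta,b-r^w\rangle\le d\,\bar\omega(2|\theta|)+|\theta|\,\omega(\log\lambda)$ for all $b\in\BB$.
\end{enumerate}
\end{corollary}

\begin{proof}
Relabel so that $\theta_1\ge\dots\ge\theta_d$. For (1), let $m$ be the number of positive entries, put $\theta_{d+1}=0$, and write
\[
\theta=\sum_{k\le m}s_k\mathbf 1_{[k]}-\sum_{j>m}|\theta_j|e_j,\qquad s_k=\theta_k-\max(\theta_{k+1},0).
\]
Now use $(b-r^w)([k])\le\omega(s_k)$ and $r^w_j-b_j\le\omega(|\theta_j|)$. For (2), write $\theta=\sum_{k<d}(\theta_k-\theta_{k+1})\mathbf 1_{[k]}+\theta_d\mathbf 1_{[d]}$. The terms with $k<d$ are bounded in the same way, and $0\le(b-r^w)([d])\le\omega(\log\lambda)$.
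\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Continuity is Corollary~\ref{cor:continuity}, and one inclusion is Proposition~\ref{prop:strict}. Let $b\in\relint\PP$, and let $L$ be the linear space parallel to $\PP$. We may assume $L\neq\{0\}$. There is $\delta>0$ such that $b+\delta\theta/|\theta|\in\PP$ for all nonzero $\theta\in L$. Define $w(\theta)$ as in Corollary~\ref{cor:LP}(1), and apply that corollary to this point. We obtain
\[
\langle\theta,r^{w(\theta)}-b\rangle\ge\delta|\theta|-d\,\bar\omega(|\theta|),
\]
which is positive for large $|\theta|$. So the continuous vector field $\theta\mapsto r^{w(\theta)}-b$ on $L$ points outward on a large sphere. By Brouwer's theorem it has a zero. For $b\in\relint\BB$, repeat the argument using Corollary~\ref{cor:LP}(2) with $\lambda=\infty$.
\end{proof}

\subsection{Convergence to a Knothe-Rosenblatt map}\label{sec:vertex}

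Given $\sigma$, let $S_k$ be the set of coordinates in positions $k,\dots,d$, and put
\[
\Lambda_\sigma(r)=\sum_{k=1}^d\big[F(S_k)-r(S_k)\big].
\]
This affine function is nonnegative on $\PP$ and vanishes there only at $r^\sigma$.

\begin{theorem}[The profile controls the map]\label{thm:certificate}
Under Assumption~\ref{as:main}, for all $w\in\mathcal W$ and all orderings $\sigma$,
\[
\|T^w-T^\sigma\|_{L^2(\mu)}^2\le8\,\Lambda_\sigma(r^w).
\]
\end{theorem}

\begin{proof}
We may take the natural ordering. Put $Z=T^\sigma(X)$, $\delta_k=\D(Y_{\ge k}|X_{<k})$ and $\delta_{d+1}=0$. By \eqref{eq:sandwich}, $\sum_k\delta_k\le\Lambda_\sigma(r^w)$. Fix $k$ and let $V=(X_{<k},Y_{>k})$. The chain rule gives $\D(Y_k|V)\le\delta_k$. Since $\D(Z_k|X_{<k})=0$, it also gives
\[
\D(Z_k|V)\le\D(Z_k,Y_{>k}|X_{<k})=\D(Y_{>k}|X_{<k},Z_k)\le\delta_{k+1}.
\]
Let $x,x'\in\Omega$ give the same value of $V$, and let $y,y'$ be their images under $T^w$. Then
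\[
0\le\langle A(y-y'),x-x'\rangle=a_k(y_k-y_k')(x_k-x_k').
\]
Moreover $T_k^\sigma$ is nondecreasing in $x_k$. So, conditionally on $V$, the pair $(Y_k,Z_k)$ is a monotone coupling on the line, and is therefore optimal. The triangle inequality through $\mathcal N(0,1)$ and Talagrand's inequality yield
\[
\E(Y_k-Z_k)^2=\E\,W_2^2\big(\law(Y_k|V),\law(Z_k|V)\big)\le4\delta_k+4\delta_{k+1}.
\]
Now sum over $k$.
\end{proof}

Under Assumption~\ref{as:positive}, let $S$ be closed in $G_\sigma$. Then $X_{S^c}$ has density $\prod_{j\notin S}f(x_j|x_{\pa(j)})$. Hence $\D(X_{S^c})=r^\sigma(S^c)$, that is,
\begin{equation}\label{eq:closed}
r^\sigma(S)=F(S)\qquad\text{for every closed }S.
\end{equation}

\begin{theorem}[Weights that lead to a KR map]\label{thm:vertex}
Let Assumption~\ref{as:positive} hold. For an ordering $\sigma$ and a sequence $w^n\in\mathcal W$, the following are equivalent.
\begin{enumerate}
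\item $T^{w^n}\to T^\sigma$ in $L^2(\mu)$.
\item $r^{w^n}\to r^\sigma$.
\item $a_j^n/a_i^n\to0$ for every arrow $i\to j$ of $G_\sigma$, and $a_j^n/\lambda^n\to0$ for every $j$ with $r_j^\sigma>0$.
\end{enumerate}
\end{theorem}

For example, $\lambda=\infty$ and $a_j=\eps^{\operatorname{depth}(j)}$ suffice, where the depth is the length of the longest directed path ending at $j$. The number of scales needed is set by the depth of the graph, not by the dimension.

\begin{proof}
Theorem~\ref{thm:certificate} shows that (2) implies (1).

Assume (1). The convergence also holds in $L^1_{\mathrm{loc}}(\R^d)$. Let $i$ precede $j$, and suppose that $a_i^n/a_j^n$ is bounded along a subsequence. Since $a^n_jT_j^{w^n}=\partial_j\varphi_n$, we have in the sense of distributions
\[
\partial_iT^{w^n}_j=(a_i^n/a_j^n)\,\partial_jT_i^{w^n}.
\]
The right side tends to zero along the subsequence, because $\partial_jT_i^\sigma=0$. So $i\to j$ is not an arrow. Next suppose that $\lambda^n/a_j^n$ is bounded along a subsequence, and let $Z=T^\sigma(X)$. Passing to the limit in \eqref{eq:ELweak} and using Gaussian integration by parts gives $\E[(X_j-Z_j)\xi(Z)]=0$ for all $\xi$. As $X$ is a function of $Z$, we get $X_j=Z_j$ and hence $r_j^\sigma=0$. This proves (3).

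Assume (3). Take any subsequence along which $r^{w^n}\to b\in\PP$ and all ratios $a^n_i/a^n_j$ converge in $[0,\infty]$. Fix $j$ with $r_j^\sigma>0$, and let $S=\{i:\lim a_i^n/a_j^n<\infty\}$. Theorem~\ref{thm:boundary} gives $b(S)=F(S)$. Both $S$ and $S\setminus\{j\}$ are closed, so by \eqref{eq:closed},
\[
b_j\ge F(S)-F(S\setminus\{j\})=r_j^\sigma .
\]
The inequality $b_j\geq r_j^\sigma$ also holds when $r_j^\sigma=0$. Since $b([d])\le r^\sigma([d])$, we conclude that $b=r^\sigma$. This proves (2).
\end{proof}

\subsection{Learning the ordering}\label{sec:learn}

Put $c_i=\frac12\E X_i^2+\frac12\log2\pi$ and
\[
\ell^w_i=c_i-r_i^w=\E\big[\tfrac12Y_i^2-(\log\nabla T^w(X))_{ii}\big]+\tfrac12\log2\pi .
\]
The sum of the $\ell_i^w$ is the negative log-likelihood $-\E\log[\nu(Y)\det\nabla T^w(X)]$. The set $c-\BB$ is the base polytope of the submodular function $S\mapsto h(X_S)$. Under Assumption~\ref{as:positive}, its vertex $\ell^\sigma=c-r^\sigma$ has the entries $\ell^\sigma_j=h(X_j|X_{\pa(j)})$, which we call the \emph{noise entropies}.

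Fix $\theta^0\in\R^d$, a step size $\eta>0$, penalties $\lambda^n\in[1,\infty]$ with $\lambda^n\to\infty$, and evaluation errors $\zeta^n\to0$ in $\R^d$. Define
\begin{equation}\label{eq:update}
a^n_i=\exp\big(\min_j\theta^n_j-\theta_i^n\big),\qquad w^n=(\lambda^n,a^n),\qquad\theta^{n+1}=\theta^n+\eta\,(\ell^{w^n}+\zeta^n).
\end{equation}

\begin{theorem}[Global convergence of the weight update]\label{thm:learn}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item The sequence $\theta^n/(\eta n)$ converges to the point $\ell^*$ of least Euclidean norm in $c-\BB$.
\item Suppose that Assumption~\ref{as:positive} holds, and that $\sigma$ is an ordering with $\ell_i^\sigma\le\ell_j^\sigma$ for every arrow $i\to j$ of $G_\sigma$. Then $T^{w^n}\to T^\sigma$ in $L^2(\mu)$, and $a_j^n/a_i^n\to0$ for every arrow. In particular, for large $n$, sorting the coordinates by decreasing weight gives a topological ordering of $G_\sigma$.
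\end{enumerate}
\end{theorem}

By Fujishige's theorem \cite{Fuj80,Bach}, each set $\{i:\ell_i^*\le t\}$ minimizes $h(X_S)-t|S|$, so it has the least entropy among sets of its size. By (1), the weights eventually put each of these sets first, with no model assumption.

Part (2) applies to models $X_j=m_j(X_{\pa(j)})+N_j$ with finite second moments. Here the $m_j$ are locally bounded measurable functions, and the noises are independent, with continuous positive densities and finite entropies that do not decrease along arrows. The limit $T_j^\sigma(X)$ is then an increasing function of $N_j$. For i.i.d.\ noise $\ell^*$ is constant, so (2) does not follow directly from (1).

\begin{proof}
Write $r^n,\ell^n$ for $r^{w^n},\ell^{w^n}$. The increments of $\theta^n$ are bounded, and $r^n([d])\to F([d])$ by Theorem~\ref{thm:boundary}. So all limit points of $r^n$ lie in $\BB$.

(1) Let $y^n=\theta^n/\eta-n\ell^*$. Then $|y^n|=O(n)$ and
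\[
|y^{n+1}|^2=|y^n|^2+\frac2\eta\langle\theta^n,\ell^n-\ell^*\rangle-2n\langle\ell^*,\ell^n-\ell^*\rangle+o(n).
\]
The first inner product is at most $o(n)$, by Corollary~\ref{cor:LP}(2) with $b=c-\ell^*$. The second is at least $-o(1)$, because $\langle\ell^*,\ell-\ell^*\rangle\ge0$ on $c-\BB$. Summing gives $|y^n|^2=o(n^2)$.

(2) Let $\Gamma_n$ be the minimum of $\theta_j^n-\theta_i^n$ over all arrows $i\to j$. By Theorem~\ref{thm:vertex}, it suffices to prove $\Gamma_n\to\infty$. There is nothing to prove if there are no arrows.

\emph{Step 1: $\limsup\Gamma_n=\infty$.} If $z\in\R^d$ is nondecreasing along arrows, its superlevel sets are closed. By \eqref{eq:closed},
\begin{equation}\label{eq:cone}
\langle z,r^\sigma-b\rangle=\int_\R(r^\sigma-b)(\{i:z_i>t\})\,dt\ge0\qquad\text{for all }b\in\BB .
\end{equation}
The choice $z=\ell^\sigma$ shows that $\ell^*=\ell^\sigma$. By (1), the Ces\`aro means of $r^n$ converge to $r^\sigma$. Those of the nonnegative numbers $\Lambda_\sigma(r^n)$ therefore tend to zero. So $r^n\to r^\sigma$ along a subsequence, and Theorem~\ref{thm:vertex} gives the claim.

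\emph{Step 2: a limiting backward orbit.} Suppose that $\Gamma_n<K$ infinitely often, for some $K>0$. Let $C$ bound the increments of $\Gamma_n$. By Step 1, $\Gamma_n$ descends below $K$ from arbitrarily large heights. So there are times $n_k\ge k$ such that
\[
\Gamma_{n_k}\le K+C,\qquad\Gamma_n\ge K\quad\text{for }n_k-k\le n\le n_k .
\]
Pass to a subsequence along which the following hold:
\begin{itemize}
\item the same arrow $i\to j$ attains $\Gamma_{n_k}$;
\item all differences $\theta_p^{n_k}-\theta_q^{n_k}$ converge in $[-\infty,\infty]$;
\item $r^{n_k-m}\to b^m\in\BB$ for each $m\ge1$.
\end{itemize}
Put two coordinates in the same \emph{cluster} if their difference has a finite limit. The clusters are ordered by the size of $\theta^{n_k}$. No arrow goes to a lower cluster, and $i,j$ lie in the same cluster. Let $\Pi$ be the orthogonal projection that subtracts the mean on each cluster. By (1), $\ell^\sigma$ is constant on clusters, so $\Pi\ell^\sigma=0$.

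Let $U$ be the union of a cluster and all higher clusters. It is closed, so $r^\sigma(U)=F(U)$. Theorem~\ref{thm:boundary}, applied at the times $n_k-m$, gives $b^m(U)=F(U)$. Thus $p^m=r^\sigma-b^m$ sums to zero on each cluster. By \eqref{eq:update}, the limits $z^m=\lim_k\Pi\theta^{n_k-m}$ exist for all $m\geq0$ and satisfy
\[
z^{m-1}=z^m+\eta p^m .
\]

\emph{Step 3: contradiction.} Each $z^m$ is nondecreasing along arrows inside a cluster. Adding suitable constants on the clusters makes it nondecreasing along all arrows, and does not change $\langle z^m,p^m\rangle$. So $\langle z^m,p^m\rangle\ge0$ by \eqref{eq:cone}, and
\[
|z^{m-1}|^2\ge|z^m|^2+\eta^2|p^m|^2 .
\]
Hence $|z^m|\le|z^0|$ and $b^m\to r^\sigma$. A diagonal choice of times $n_{k(m)}-m$ now gives weights whose profiles tend to $r^\sigma$, while $\theta_j-\theta_i\le2|z^0|+1$. This contradicts Theorem~\ref{thm:vertex}.
\end{proof}

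\section{Soft-constrained Velocity Fields}\label{sec:dynamic}

We now work under Assumption~\ref{as:general}. For $\eps\in(0,1]$, let $T_{\eps,\lambda}=T^w$ with $a_i=\eps^{i-1}$. Define a measure $\nu_\lambda$ as follows. Its first marginal is the terminal law of the one-dimensional problem \eqref{eq:J} between the first marginals of $\mu$ and $\nu$, with weights $(\lambda,1)$. Its conditionals given $y_1$ are those of $\nu$. In particular $\nu_\infty=\nu$. Let $T_{0,\lambda}$ be the KR map from $\mu$ to $\nu_\lambda$ in the natural ordering.

For $\eps\in[0,1]$ and $t\in[0,1]$, put
\[
\Phi_t=(1-t)\,\mathrm{id}+t\,T_{\eps,\lambda},\qquad\rho_t^{\eps,\lambda}=(\Phi_t)_\sharp\mu,\qquad v_t^{\eps,\lambda}\circ\Phi_t=T_{\eps,\lambda}-\mathrm{id}.
\]
We identify $\rho_t$ with its density and set $v_t=0$ where $\rho_t=0$. When $\eps>0$, the Benamou-Brenier formula \cite[Chapter 8]{AGS} shows that this pair is the unique minimizer of
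\[
\lambda\,\dkl(\rho_1\|\nu)+\int_0^1\!\!\int\sum_i\eps^{i-1}v_{t,i}^2\,\rho_t\,dx\,dt
\quad\text{subject to}\quad\partial_t\rho+\operatorname{div}(\rho v)=0,\ \ \rho_0=\mu .
\]
When $\eps=0$, the field $v_t$ is triangular $\rho_t$-a.e., and $v^{0,\infty}$ is the KR velocity field of \cite{BHNZ}.

\begin{theorem}[The dynamic limits commute]\label{thm:dynamic}
Under Assumption~\ref{as:general}, for each $t\in[0,1]$ the map
\[
(\eps,\lambda)\mapsto\Big(\sqrt{\rho_t^{\eps,\lambda}},\ \sqrt{\rho_t^{\eps,\lambda}}\,v_t^{\eps,\lambda}\Big)
\]
is continuous from $[0,1]\times(0,\infty]$ to $L^2(\R^d)\times L^2(\R^d;\R^d)$. In particular, as $\eps\to0$ and $\lambda\to\infty$, jointly or in either order, the densities converge to $\rho_t^{0,\infty}$ in $L^1$ and the velocities converge to $v_t^{0,\infty}$ in $\rho_t^{0,\infty}$-measure.
\end{theorem}

\begin{proof}
By a diagonal argument, it suffices to consider $(\eps_n,\lambda_n)\to(\eps,\lambda)$ with $\eps_n>0$. We mark objects along the sequence by $n$. The maps converge in $L^2(\mu)$ and their terminal laws converge in total variation. This is Lemma~\ref{lem:stability} if $\eps>0$, and Proposition~\ref{prop:static} if $\eps=0$. By Proposition~\ref{prop:jacobian}, $H_n\to H$ in $\mu$-measure, where $H$ is the diagonal part of the KR Jacobian if $\eps=0$.

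Theorem~\ref{thm:brenier}(2) gives
\[
\rho^n_t(\Phi^n_t)=f/\det((1-t)I+tH_n).
\]
The same formula holds for the limit; when $\eps=0$, apply it in dimension one to each conditional in turn. Hence $\rho_t^n(\Phi^n_t)\to\rho_t(\Phi_t)>0$ in $\mu$-measure.

For $\chi\in C_c(\R^d)$, put $Q_n=\chi(\Phi_t^n)/\sqrt{\rho_t^n(\Phi_t^n)}$. These functions converge in $\mu$-measure, and $\int Q_n^2\,d\mu\le\int\chi^2\,dx$. So they converge weakly in $L^2(\mu)$. We can therefore pass to the limit in
\[
\int\chi\sqrt{\rho^n_t}\,dx=\int Q_n\,d\mu,\qquad\int\chi\sqrt{\rho_t^n}\,v_t^n\,dx=\int Q_n\,(T_n-\mathrm{id})\,d\mu .
\]
The $L^2$ norms of $\sqrt{\rho^n_t}$ and $\sqrt{\rho^n_t}\,v^n_t$ are $1$ and $\|T_n-\mathrm{id}\|_{L^2(\mu)}$, and they converge to the norms of the limits. Weak convergence together with convergence of norms gives strong convergence.
\end{proof}

\section{Discussion}\label{sec:discussion}

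For a Gaussian target, the weights of the cost give a continuous way to move between all orderings, and the entropy profile records the position reached. Three questions remain. First, we do not know whether $r^w$ determines $T^w$. Theorem~\ref{thm:certificate} gives an approximate form of this near the vertices of $\BB$. Second, Theorem~\ref{thm:learn} allows errors that tend to zero, but a finite-sample version would need a bound on the modulus $\omega$ and an estimator of the profile. Third, the update \eqref{eq:update} selects an ordering by entropy, and we do not claim that it finds the sparsest one. It would be useful to know which other criteria can be reached by moving the weights.

\appendix

\section{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

We first show that a nearly optimal coupling on the line is close to the monotone one.

\begin{lemma}\label{lem:oneD}
Let $U,V$ be square integrable real random variables with $\D(V)<\infty$. Let $\tilde U$ be a nondecreasing function of $V$ with the same law as $U$. For $0<\tau<1$,
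\[
\E|\arctan U-\arctan\tilde U|\le\frac{\E[(\tilde U-U)V]}{\tau}+\pi\,\frac{\D(V)+\log2}{\log(1/\tau)} .
\]
\end{lemma}

\begin{proof}
Let $N_s$ be the symmetric difference of $\{U>s\}$ and $\{\tilde U>s\}$. It is null unless $0<\Pb(U>s)<1$. In that case $\{\tilde U>s\}=\{V>t_s\}$ a.s.\ for some $t_s\in\R$. The variable $\mathbf 1_{\tilde U>s}-\mathbf 1_{U>s}$ has mean zero, and where it is nonzero it has the sign of $V-t_s$. By Fubini's theorem,
\[
\E[(\tilde U-U)V]=\int\E\big[\mathbf 1_{N_s}|V-t_s|\big]\,ds .
\]
Furthermore,
\[
\Pb(N_s)\le\tau^{-1}\E\big[\mathbf 1_{N_s}|V-t_s|\big]+\Pb(|V-t_s|\le\tau).
\]
An interval of length $2\tau$ has Gaussian measure at most $\tau$. Data processing for its indicator therefore bounds the last probability by $(\D(V)+\log2)/\log(1/\tau)$. Integrate against $ds/(1+s^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
We drop the index $n$. Proposition~\ref{prop:sandwich} gives $\D(Y)\le\D(X)$, so $\E|Y|^2$ is bounded by Talagrand's inequality. Below, $C$ depends only on $\mu$ and $d$.

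(1) Let $\eps\to0$ denote the ratio in the statement. We estimate the two terms on the left of \eqref{eq:sandwich}.

\emph{The term $\D(Y_S|Y_{S^c})$.} It vanishes if $\lambda=\infty$. Otherwise, replace $Y_S$ by an independent standard Gaussian vector. This lowers the penalty by $\lambda\D(Y_S|Y_{S^c})$ and raises the cost by at most $C\max_{i\in S}a_i$. By optimality, $\D(Y_S|Y_{S^c})\le C\eps$.

\emph{The term $\D(X_S|Y_{S^c})$.} It equals $F(S)$ if $S=[d]$. Otherwise fix $j\notin S$, and put $W=Y_{S^c\setminus\{j\}}$. Let $\Xi_j$ be the function of $(W,Y_j)$ that is nondecreasing in $Y_j$ and has the same conditional law as $X_j$ given $W$. It is obtained by composing a conditional quantile function with a conditional distribution function.

We build a competitor $(X',Y)$. Set $X_j'=\Xi_j$. Draw $X'_{-j}$ from the conditional law of $X_{-j}$ given $(X_j,W)$, evaluated at $(\Xi_j,W)$. Then $(X',W)$ has the same law as $(X,W)$. So $X'\sim\mu$, and the costs of the coordinates in $S^c\setminus\{j\}$ are unchanged, as is the penalty. Optimality gives
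\[
2a_j\,\E[(\Xi_j-X_j)Y_j]=a_j\big(\E(X_j-Y_j)^2-\E(\Xi_j-Y_j)^2\big)\le\sum_{i\in S}a_i\,\E(X_i'-Y_i)^2\le C\eps a_j .
\]
Apply Lemma~\ref{lem:oneD} conditionally on $W$ with $\tau=\sqrt\eps$, and use $\D(Y_j|W)\le\D(Y)\le\D(X)$. This gives
\[
\E|\arctan X_j-\arctan\Xi_j|\le C\sqrt\eps+C/\log(1/\eps)\to0 .
\]
Thus $\Xi=(\Xi_j)_{j\notin S}$ is a function of $Y_{S^c}$ that converges to $X_{S^c}$ in probability. By lower semicontinuity,
\[
\liminf\D(X_S|Y_{S^c})\ge\liminf\D(X_S|\Xi)\ge\D(X_S|X_{S^c})=F(S).
\]
Together with \eqref{eq:sandwich}, the two estimates prove (1).

(2) The competitor $Y=X$ gives $a_j\E(X_j-Y_j)^2\le\lambda\D(X)$, so $Y_j\to X_j$ in $L^2$. By \eqref{eq:sandwich},
\[
0\le r_j^w\le\D(X_j|X_{-j})-\D(Y_j|X_{-j}).
\]
Lower semicontinuity shows that the right side tends to zero.
\end{proof}

\section{Supporting results for Section~\ref{sec:main}}\label{app:support}

Call a sequence of couplings $(X,Y^n)$ \emph{minimizing} for $w$ if $J_w(Y^n)\to\inf J_w$. When $\lambda=\infty$, require instead that $\dkl(\law Y^n\|\nu)\to0$ and that the upper limit of the transport costs is at most $\inf J_w$. We use the standard consequence of Lusin's theorem that if $(X,Y^n)$ converges in law to $(X,T(X))$, then $Y^n\to T(X)$ in probability.

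\begin{lemma}\label{lem:stability}
Under Assumption~\ref{as:general}, $J_w$ has a unique minimizer. It is $Y=T^w(X)$, where $T^w$ is optimal between $\mu$ and an absolutely continuous measure $\rho^w$. Along any minimizing sequence, $Y^n\to Y$ in $L^2$, the laws $\rho_n$ of $Y^n$ converge to $\rho^w$ in total variation, and $\dkl(\rho_n\|\nu)\to\dkl(\rho^w\|\nu)$. This applies to $Y^n=T^{w^n}(X)$ whenever $w^n\to w$ in $\mathcal W$.
\end{lemma}

\begin{proof}
A minimizing sequence has bounded second moments, so its laws are tight. Every limit point is a minimizer, by lower semicontinuity. Strict convexity of the divergence determines the second marginal $\rho=\rho^w\ll\nu$, and Theorem~\ref{thm:brenier} determines the coupling. So $Y^n\to Y$ in probability. Each term of $J_w$ is lower semicontinuous. As the sequence is minimizing, the divergence and each $\E(X_i-Y_i^n)^2$ must converge to their values at $Y$. This gives convergence in $L^2$.

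With $m_n=(\rho_n+\rho)/2$, we have
\[
\dkl(\rho_n\|m_n)+\dkl(\rho\|m_n)=\dkl(\rho_n\|\nu)+\dkl(\rho\|\nu)-2\dkl(m_n\|\nu).
\]
The right side tends to zero by lower semicontinuity, and Pinsker's inequality gives convergence in total variation. The last claim follows from $J_{w^n}(Y^n)\le J_{w^n}(Y)$.
\end{proof}

\begin{lemma}\label{lem:composition}
Let $U_n\to U$ in probability in $\R^k$, with $\law U_n\to\law U$ in total variation. If $g_n\to g$ in $(\law U)$-measure, then $g_n(U_n)\to g(U)$ in probability.
\end{lemma}

\begin{proof}
Convergence in total variation gives $g_n(U_n)-g(U_n)\to0$ in probability. By Lusin's theorem, $g$ agrees with a continuous function outside a set of arbitrarily small $(\law U)$-measure. For large $n$ this set is also small for $\law U_n$. Hence $g(U_n)\to g(U)$ in probability.
\end{proof}

The next result replaces regularity theory. It obtains strong convergence from weak convergence and strict convexity, in the spirit of \cite{Vis}.

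\begin{proposition}[Convergence of Jacobians]\label{prop:jacobian}
Let $\mu,\rho_n,\rho$ be absolutely continuous with finite second moments, and let $\rho_n\to\rho$ in total variation. Let $T_n$ be optimal from $\mu$ to $\rho_n$ for weights $a^n$, with normalized Jacobian $H_n$. Suppose that $T_n\to T$ in $\mu$-measure and that one of the following holds:
\begin{enumerate}
\item[(a)] $a^n\to a\in(0,\infty)^d$, the map $T$ is optimal from $\mu$ to $\rho$ for $a$, and $H$ is its normalized Jacobian;
\item[(b)] $T$ is the KR map from $\mu$ to $\rho$, and $H=\diag(\partial_iT_i)$.
\end{enumerate}
Then $H_n\to H$ in $\mu$-measure.
\end{proposition}

\begin{proof}
We may pass to subsequences. So assume that $T_n\to T$ pointwise on a set $\Omega\subset\{f>0\}$ of full $\mu$-measure, on which all the potentials $\varphi_n$ are twice differentiable. If $g_n,g$ are the target densities, Lemma~\ref{lem:composition} gives
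\begin{equation}\label{eq:det}
\det H_n=f/g_n(T_n)\to f/g(T)=\det H>0\qquad\text{in $\mu$-measure}.
\end{equation}
In case (a), replace $H_n$ by $A^{-1/2}\nabla^2\varphi_nA^{-1/2}$. This affects neither \eqref{eq:det} nor the conclusion.

\emph{Weak limits of derivatives.} Let $u_n\to u$ pointwise on $\Omega$, where these functions are nondecreasing in a direction $e$. Suppose that $0\le q_n\le\mathbf 1_\Omega\partial_eu_n$, with pointwise derivatives, and that $q_n\to q$ weakly-$*$ in $L^\infty(\R^d)$. We claim that $q\le\partial_eu$ a.e.\ on $\Omega$. Indeed, for $\tau>0$ and $x,x+\tau e\in\Omega$,
\[
\int_0^\tau q_n(x+se)\,ds\le u_n(x+\tau e)-u_n(x).
\]
For each $\tau$, this inequality passes to the limit for a.e.\ such $x$. By Fubini's theorem, for a.e.\ $x\in\Omega$ the limiting inequality holds for a.e.\ $\tau$ with $x+\tau e\in\Omega$. Divide by $\tau$, and let $\tau\to0$ using Lebesgue's differentiation theorem on lines. This proves the claim.

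\emph{Truncation.} Along a subsequence, for every integer $M$, the functions $\mathbf 1_{\Omega\cap\{\tr H_n\le M\}}H_n$ and $\mathbf 1_\Omega\min((H_n)_{ii},M)$ have weak-$*$ limits $N^M$ and $q_i^M$. The claim gives $q_i^M\le H_{ii}$ and $N^M_{ii}\le H_{ii}$. In case (a) it applies to $u_n=\langle\nabla\varphi_n,e\rangle$ for all rational $e$, and gives $N^M\le H$ as matrices. In both cases,
\[
\tr(H^{-1}N^M)\le d .
\]
Let $K$ be the set where $H$ and $H^{-1}$ have operator norm at most $R$. Since $M\mathbf 1_{\{\tr H_n>M\}}\le\sum_i\min((H_n)_{ii},M)$, we have
\[
\limsup_n\mu(K\cap\{\tr H_n>M\})\le dR/M .
\]

\emph{Strict convexity.} Put $s_n=\tr(H^{-1}H_n)-d\det(H^{-1}H_n)^{1/d}$. It is nonnegative by the inequality of arithmetic and geometric means. The last two displays and \eqref{eq:det} give
\[
\limsup_n\int_{K\cap\{\tr H_n\le M\}}s_n\,d\mu\le d^2R/M .
\]
Letting $M\to\infty$ and then $R\to\infty$ shows that $s_n\to0$ in $\mu$-measure. So the eigenvalues $t_1,\dots,t_d$ of $H^{-1/2}H_nH^{-1/2}$ have sum tending to $d$ and product tending to $1$. Thus $\sum_k(t_k-1-\log t_k)\to0$, and every $t_k$ tends to $1$ in $\mu$-measure.
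\end{proof}

\begin{corollary}\label{cor:continuity}
Under Assumption~\ref{as:main}, $w\mapsto r^w$ is continuous on $\mathcal W$.
\end{corollary}

\begin{proof}
Let $w^n\to w$. By Lemma~\ref{lem:stability} and Proposition~\ref{prop:jacobian}, the integrands in \eqref{eq:profile} converge in $\mu$-measure. By \eqref{eq:hybrid} with $S=\{i\}$, the $i$-th integrand is at most $\log(f/\nu)(X)+\log V_n$, where $V_n>0$ and $\E V_n\le1$. Its positive part is therefore uniformly integrable, and Fatou's lemma gives $\limsup r_i^{w^n}\le r_i^w$. The sum $r^{w^n}([d])=\D(X)-\D(Y^n)$ converges to $r^w([d])$ by Lemma~\ref{lem:stability}. So every coordinate converges.
\end{proof}

\section{Supporting results for Section~\ref{sec:dynamic}}\label{app:dynamic}

The following is a joint-limit version of the static results of \cite{BHNZ}. The induction in its proof follows \cite{CGS,BHNZ}.

\begin{proposition}\label{prop:static}
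Let Assumption~\ref{as:general} hold, and let $0<\eps_n\to0$ and $\lambda_n\to\lambda\in(0,\infty]$. Then $\rho_n=(T_{\eps_n,\lambda_n})_\sharp\mu$ converges to $\nu_\lambda$ in total variation, and $T_{\eps_n,\lambda_n}\to T_{0,\lambda}$ in $L^2(\mu)$.
\end{proposition}

\begin{proof}
Put $Y^n=T_{\eps_n,\lambda_n}(X)$ and $Z=T_{0,\lambda}(X)$.

\emph{The terminal laws.} If $\lambda=\infty$, the competitor $Z$ shows that $\dkl(\rho_n\|\nu)\le C/\lambda_n$. If $\lambda<\infty$, the objective at $Z$ converges to the value of the one-dimensional problem that defines $\nu_\lambda$. Split $\dkl(\rho_n\|\nu)$ into the divergence of the first marginals and the conditional divergence given $y_1$. Comparison with $Z$ shows that the conditional part tends to zero, and that $(X_1,Y_1^n)$ is minimizing for the one-dimensional problem. In both cases, Lemma~\ref{lem:stability} and Pinsker's inequality give
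\[
\rho_n\to\nu_\lambda\ \text{ in total variation},\qquad\dkl(\rho_n\|\nu)\to\dkl(\nu_\lambda\|\nu).
\]

Let $u_n=d\rho_n/d\nu$. By Scheff\'e's lemma, $u_n\log u_n$ converges in $L^1(\nu)$, so $\log_+u_n(Y^n)$ is uniformly integrable. Also $\E[e^{\kappa|Y^n|^2}/u_n(Y^n)]\le\int e^{\kappa|y|^2}d\nu$. Since
\[
\kappa|Y^n|^2\le\log_+u_n(Y^n)+\log_+\big(e^{\kappa|Y^n|^2}/u_n(Y^n)\big),
\]
the variables $|Y^n|^2$ are uniformly integrable. It remains to show that $Y^n\to Z$ in probability.

\emph{The maps.} For $m\le d$, let $(X_{\le m},Y^{n,m})$ be the optimal coupling of the marginals of $\mu$ and $\rho_n$ on the first $m$ coordinates, for the weights $\eps_n^{i-1}$. Thus $Y^{n,d}=Y^n$. We prove by induction on $k$ that $Y^{n,m}_k\to Z_k$ in probability for all $m\ge k$.

Let $V$ be the conditional distribution function of $X_k$ given $X_{<k}$, evaluated at $X_k$. It is uniform on $(0,1)$ and independent of $X_{<k}$. Let $Q_n(y_{<k},\cdot)$ and $Q(y_{<k},\cdot)$ be the conditional quantile functions of the $k$-th coordinate under $\rho_n$ and $\nu_\lambda$. Convergence in total variation implies that the conditional densities converge in $L^1$ for a.e.\ $y_{<k}$, along a subsequence of any subsequence. So $Q_n\to Q$ in measure for the law of $(Z_{<k},V)$. Define
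\[
Y'_{<k}=Y^{n,k-1},\qquad Y'_k=Q_n(Y'_{<k},V),
\]
and extend $Y'$ to a vector with the law of $Y^{n,m}$. The induction hypothesis and Lemma~\ref{lem:composition} give $Y'_k\to Q(Z_{<k},V)=Z_k$ in probability, and hence in $L^2$.

The vector $Y'$ is optimal for the first $k-1$ terms of the cost, and $Y^{n,m}$ is optimal for all $m$ terms. Subtracting the two inequalities and dividing by $\eps_n^{k-1}$, we find
\[
\E(X_k-Y^{n,m}_k)^2\le\E(X_k-Y_k')^2+C\eps_n\to\E(X_k-Z_k)^2 .
\]
Let $(X,\hat Y)$ be a limit point in law of $(X,Y^{n,m})$. By induction $\hat Y_{<k}=Z_{<k}$, which generates the same $\sigma$-algebra as $X_{<k}$ up to null sets. Given $X_{<k}$, the couplings $(X_k,\hat Y_k)$ and $(X_k,Z_k)$ therefore have the same marginals. The second is the unique optimal one, and the first has no larger expected cost. Hence $\hat Y_k=Z_k$, which completes the induction.
\end{proof}

\end{document}
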